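# Dimension-Free Error Bounds for Convex Semialgebraic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a feasible system of finitely many closed convex semialgebraic sets satisfies, on every compact set, a Hölder error bound whose exponent depends only on the degrees of the hypersurfaces bounding the sets. No constraint qualification is assumed, and the polynomials defining the hypersurfaces need not be convex. If the degrees are $d_1,\dots,d_m$, the exponent $1/(d_1!\cdots d_m!)$ is valid in every dimension. For one convex set bounded by a hypersurface of degree $d$, together with a polyhedron, the best exponent valid in all dimensions is exactly
$$\frac{1}{0!+1!+\cdots+(d-1)!}.$$
The method also answers a question of Lewis and Pang in two cases. It gives an explicit exponent for the intersection of the positive semidefinite cone with a convex set defined by polynomial inequalities. It gives the sharp exponent $2^{-n}$ for solvable monotone affine semidefinite complementarity problems of order $n$.

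## 1 Introduction

Let $C_1,\dots,C_s$ be closed convex semialgebraic subsets of $\mathbb R^n$, and put
$$\mathcal S\equiv C_1\cap\cdots\cap C_s,\qquad r(x)\equiv\max_i\operatorname{dist}(x,C_i).$$
We always assume $\mathcal S\neq\emptyset$. The system has an *error bound with exponent* $\rho$ if for every compact set $T$ there is a $\gamma>0$ with
$$\operatorname{dist}(x,\mathcal S)\le\gamma\, r(x)^\rho,\quad\text{for all }x\in T. \tag{1}$$
Convex inequalities $f_i(x)\le0$ fit this format through their epigraphs. By the Łojasiewicz inequality, some positive exponent always exists. Our aim is to find out how small it can be.

The question goes back to Lewis and Pang [10]. They described the positive semidefinite cone by its principal minors and applied the error bound of Luo and Pang [15] for analytic systems. This gave Hölder bounds for semidefinite systems and complementarity problems [10, Proposition 6 and Corollary 3], and they asked for the exponents. Their argument shows a general difficulty: a convex set is usually described by nonconvex polynomials, and the available algebraic tools then make no use of its convexity.

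For arbitrary polynomial or semialgebraic data, explicit exponents were obtained by Kollár [9], D'Acunto and Kurdyka [7], Li, Mordukhovich and Pham [12], and Basu and Mohammad-Nezhad [1]. They all decay at least exponentially with the dimension, as they must.

Better exponents are known for particular convex systems. Hoffman [8] treated linear inequalities, and Wang and Pang [18] convex quadratic ones. For $m$ convex polynomials of degree at most $d$, Yi, Li and Pong [19] recently obtained $d^{-\min(m,n)}$, following work of Li [11] and of Borwein, Li and Yao [6]. Sturm [17] proved that the worst exponent of a linear matrix inequality of order $n$ is $2^{-(n-1)}$. Lourenço [14] and Lindstrom, Lourenço and Pong [13] extended his method to other cones, at the price of a separate analysis of the faces of each cone.

We prove that convexity of the sets is by itself enough to remove the dimension.

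- If the sets are bounded by hypersurfaces of degrees $d_1,\dots,d_m$, then (1) holds with $1/\rho=d_1!\cdots d_m!$ (Theorem 1). For $m$ hypersurfaces of a fixed degree and any number of hyperplanes, this value is optimal up to a factor tending to one as $m\to\infty$.
- For one set bounded by a hypersurface of degree $d$, and one polyhedron, (1) holds with $1/\rho$ equal to
$$L(d)\equiv0!+1!+\cdots+(d-1)!.$$
This is optimal for every $d$ (Theorem 2). The first values are $1,2,4,10,34,154$.

As far as we know, no exponent independent of the dimension was previously available for general convex semialgebraic sets. Section 4 applies the results to inequalities, semidefinite systems and monotone affine complementarity problems. The constant $\gamma$ depends on the data, and we do not estimate it.

## 2 Preliminary Discussion

Let $C$ be a nonempty closed convex set. Finitely many polynomials are called *boundary polynomials* of $C$ if none of them vanishes identically on the affine hull of $C$, and their zero sets together cover the relative boundary of $C$. If a single polynomial of degree at most $d$ suffices, we say that $C$ has *degree at most* $d$.

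An affine set needs no boundary polynomials, and a polyhedron needs only linear ones. The ice-cream cone has degree at most 2. The determinant is a boundary polynomial of the positive semidefinite cone.

Every closed convex semialgebraic set has boundary polynomials. Conversely, suppose $C$ has boundary polynomials, and delete their zeros from its affine hull. Each remaining connected component lies in $C$ or misses $C$, and $C$ is the closure of the union of the components it contains. Hence $C$ is semialgebraic.

The first example shows that nothing like our results holds without convexity.

**Example 1.** The quartic $f(x)\equiv\sum_{i<n}(x_{i+1}-x_i^2)^2+x_n^2$ vanishes only at the origin. On the curve $x_i=\tau^{2^{i-1}}$ it equals $\tau^{2^n}$. So the inequality $f(x)\le0$ has no exponent larger than $2^{-n}$. By contrast, we shall see that a finite convex function whose graph lies in a quartic hypersurface admits the exponent $1/10$, whatever the value of $n$.

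The next two examples use a form of Bellman's inequality [3]. Let $j\ge2$, let $q$ be positive on an open convex set $\Omega$ with $q^{1/(j-1)}$ concave, and let $\xi,\eta$ be linear functions. Put $q^+\equiv\xi q-|\eta|^j$. Then
$$\{x\in\Omega:q^+(x)>0\}\text{ is convex, and }(q^+)^{1/j}\text{ is concave on it.} \tag{2}$$
Indeed, $G\equiv(\xi q)^{1/j}$ is concave on $\Omega\cap\{\xi>0\}$, being a weighted geometric mean of positive concave functions. For $t\ge0$, the condition $t^j<q^+$ says that $\xi>0$ and $\|(t,\eta)\|_j<G$. It therefore defines a convex set of pairs $(x,t)$, which gives (2).

**Example 2.** For $d\ge2$, define polynomials on $\mathbb R^d$ by
$$q_1\equiv1,\qquad q_j\equiv x_jq_{j-1}-x_{j-1}^j\quad(2\le j\le d).$$
Let $C$ be the closure of $\{q_2>0,\dots,q_d>0\}$. Positivity of $q_2,\dots,q_j$ forces $x_j>0$, so repeated use of (2) shows that $C$ is convex.

On $C$ we have $x_jq_{j-1}=q_j+x_{j-1}^j$, where both factors on the left and both terms on the right are nonnegative. This has two consequences on $C$. First, $q_j>0$ implies $q_{j-1}>0$. Thus $q_d$ vanishes on the boundary, and $C$ has degree at most $d$. Second, $x_j=0$ implies $x_{j-1}=0$. Thus $C$ can meet the hyperplane $P\equiv\{x_d=0\}$ only at the origin.

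For $\tau>0$, set $x_1=\tau$ and $x_j=2x_{j-1}^j/q_{j-1}$. Then $q_j=x_{j-1}^j>0$, so this curve lies in $C$. Each $x_j$ is a constant multiple of $\tau^{e_j}$, where
$$e_1=1,\qquad e_2=2,\qquad e_j=je_{j-1}-(j-1)e_{j-2}.$$
It follows that $e_j-e_{j-1}=(j-1)!$ and $e_d=L(d)$. The curve tends to the origin, so $C\cap P=\{0\}$. Its distance from the origin is at least $\tau$, and its distance from $P$ is a multiple of $\tau^{L(d)}$. Hence the pair $C,P$ has no exponent larger than $1/L(d)$.

The set $C$ is the epigraph of an extended-valued closed convex function, obtained by closing $x_{d-1}^d/q_{d-1}$. This is a higher-degree relative of the function $x_1^2/x_2$ in [10, Example 1].

**Example 3.** We interleave $m\ge2$ copies of this construction. Use coordinates $x_0,\dots,x_M$, where $M=m(d-1)$. For $1\le i\le m$, $2\le j\le d$ and $k=(j-2)m+i$, put
$$q_{i,1}\equiv1,\qquad q_{i,j}\equiv x_kq_{i,j-1}-x_{k-1}^j .$$
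Let $C_i$ be the closure of $\{x>0:q_{i,2}>0,\dots,q_{i,d}>0\}$. As before, $C_i$ is convex, with $q_{i,d}$ and the coordinate functions as boundary polynomials. The sets $C_i$ and $\{x_M=0\}$ meet only at the origin.

The curve $x_0=\tau$, $x_k=2x_{k-1}^j/q_{i,j-1}$ lies in every $C_i$. Its exponents satisfy $e_k=2e_{k-1}$ for $k\le m$, and $e_k=je_{k-1}-(j-1)e_{k-m-1}$ for $k>m$. By induction, $e_k\ge(1-2^{-m})je_{k-1}\ge2e_{k-1}$ for $k>m$. Every valid exponent therefore satisfies
$$1/\rho\ \ge\ e_M\ \ge\ (1-2^{-m})^{m(d-2)}\,(d!)^m .$$

We write $a\lesssim b$ if $a\le\gamma b$ with $\gamma$ independent of the variable points and parameters, and $a\asymp b$ if also $b\lesssim a$. Besides Hoffman's bound, we use the following standard facts.

- Closed convex sets whose relative interiors have a common point satisfy (1) with $\rho=1$ [2, Corollary 3].
- A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\varepsilon>0$ has a convergent Puiseux expansion for small $\varepsilon$ [4].

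## 3 Main Results

Fix boundary polynomials for each $C_i$, and translate so that $0\in\mathcal S$. Let $V$ be the linear span of $\mathcal S$. We first bound the distance from $x$ to $V$, and then the distance from a point of $V$ to $\mathcal S$.

### 3.1 The distance to the affine hull

Let $E$ be the product of the linear spans of the $C_i$, and let $K\equiv C_1\times\cdots\times C_s$. Then $K$ has nonempty interior in $E$. A boundary polynomial of $C_i$, applied to the $i$th component, is a nonzero polynomial on $E$. The zero sets of these polynomials cover the boundary of $K$. Define
$$A(x^1,\dots,x^s)\equiv(x^i-x^1)_{i\le s},\qquad Z\equiv K\cap\ker A=\{(x,\dots,x):x\in\mathcal S\},$$
$$K_\varepsilon\equiv\{z\in K:\|z\|\le1,\ \|Az\|\le\varepsilon\},\qquad0<\varepsilon\le1 .$$

The first lemma says that the sets $K_\varepsilon$ shrink like boxes whose axes do not depend on $\varepsilon$. It is a nonsmooth analogue of Schulz's normal form for convex functions of finite type [16]. The elimination step in its proof is Richardson extrapolation.

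**Lemma 1** *There are linear coordinates $z_i$ on $E$ and weights $w_i\in[0,1]$ with the following properties.*

*(a) $|z_i|\lesssim\varepsilon^{w_i}$ on $K_\varepsilon$.*

*(b) The span of $Z$ is $\{z:z_i=0\text{ whenever }w_i>0\}$. A linear function that is $O(\varepsilon)$ on $K_\varepsilon$, such as a component of $A$, involves only coordinates of weight 1.*

*(c) There are a nonempty open set $U$ and a sequence of values $\varepsilon\to0$ along which $\varepsilon^wu\equiv(\varepsilon^{w_i}u_i)_i$ belongs to $K_\varepsilon$ for all $u\in U$.*

**Proof.** For a linear function $a$ on $E$, let $h_\varepsilon(a)\equiv\max_{K_\varepsilon}|a|$. This is a norm in $a$. It is nondecreasing in $\varepsilon$ and semialgebraic in $(\varepsilon,a)$. Since $K$ contains the origin and a ball,
$$\varepsilon\|a\|\lesssim h_\varepsilon(a)\le\|a\|.$$
So for $a\ne0$ there is a rational $\omega(a)\in[0,1]$ with $h_\varepsilon(a)\asymp\varepsilon^{\omega(a)}$. Put $\omega(0)=\infty$.

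The sets $\{a:\omega(a)\ge\theta\}$ form a chain of subspaces. Choose a basis $(z_i)$ adapted to this chain, and let $w_i\equiv\omega(z_i)$. Then
$$\omega\Big(\sum c_iz_i\Big)=\min\{w_i:c_i\ne0\}. \tag{3}$$
By compactness, $\omega(a)>0$ exactly when $a$ vanishes on $Z$. Statements (a) and (b) follow.

We claim that, for small $\varepsilon$,
$$h_\varepsilon\Big(\sum c_i\varepsilon^{-w_i}z_i\Big)\gtrsim\|c\|,\quad\text{for all }c. \tag{4}$$
Otherwise there is a semialgebraic curve of unit vectors $c(\varepsilon)$ such that $b(\varepsilon)\equiv\sum c_i(\varepsilon)\varepsilon^{-w_i}z_i$ satisfies $h_\varepsilon(b(\varepsilon))\to0$. Expand
$$b(\varepsilon)=\tilde b(\varepsilon)+o(1),\qquad\tilde b(\varepsilon)=\sum_{\theta\in\Theta}\varepsilon^{-\theta}b_\theta,$$
where $\Theta$ is a finite set of nonnegative rationals containing the weights. Then $h_\varepsilon(\tilde b(\varepsilon))\to0$. For each fixed integer $l\ge0$, monotonicity gives
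$$h_\varepsilon(\tilde b(2^l\varepsilon))\le h_{2^l\varepsilon}(\tilde b(2^l\varepsilon))\to0 .$$
The Vandermonde matrix $(2^{-l\theta})$, with $0\le l<|\Theta|$ and $\theta\in\Theta$, is invertible. So each $\varepsilon^{-\theta}b_\theta$ is a fixed linear combination of the $\tilde b(2^l\varepsilon)$. Hence $\omega(b_\theta)>\theta$ for all $\theta\in\Theta$.

Now pick $i$ with $\lim c_i(\varepsilon)\ne0$. This limit is the coefficient of $z_i$ in $b_{w_i}$, so $\omega(b_{w_i})\le w_i$ by (3). This contradiction proves (4).

The convex sets $\varepsilon^{-w}K_\varepsilon$ contain the origin and are uniformly bounded. Along some sequence they converge in the Hausdorff metric to a convex set. By (4), the limit lies in no proper subspace, so it has nonempty interior. A closed ball in that interior is contained in all but finitely many sets of the sequence. This gives (c). Q.E.D.

Let $w_*$ be the least positive weight, with $w_*=1$ if there is none. Let $x$ range over a compact set $T$, with $0<r(x)\le1$. Its projections onto the sets $C_i$ form a point of $K$. A fixed positive multiple of that point lies in $K_{r(x)}$. Parts (a) and (b) now give
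$$\operatorname{dist}(x,V)\lesssim r(x)^{w_*},\quad\text{for all }x\in T, \tag{5}$$
the cases $r(x)=0$ and $r(x)>1$ being trivial.

To bound $w_*$ from below, we attach a Newton polygon to each boundary polynomial $p$. Let $p$ have degree at most $d$, and write it in the coordinates of Lemma 1. For $0\le c\le1$, set
$$\nu_p(c)\equiv\min\Big\{\sum_iI_i\min(w_i,c):\ z^I\text{ is a monomial of }p\Big\}.$$
This function vanishes at 0 and is concave and piecewise linear. Its slopes are integers between 0 and $d$. Hence there are numbers $0\le\alpha_1\le\cdots\le\alpha_d\le1$, which we call the *orders* of $p$, such that
$$\nu_p(c)=\sum_{l=1}^d\min(\alpha_l,c).$$
There are only $d$ orders, however many weights there are. This is the reason the dimension disappears.

Given a level $\beta\in(0,1)$, call $z_i$ *low* if $w_i\le\beta$ and *high* otherwise. Let $k$ be the number of orders of $p$ exceeding $\beta$. We say that $p$ *obstructs at* $\beta$ if some monomial of $p$ has degree less than $k$ in the high coordinates.

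**Lemma 2** *Suppose $p$ obstructs at $\beta$, and exactly $j$ of its orders are at most $\beta$. Then $1\le j<d$ and*
$$\beta<\alpha_{j+1}\le(j+1)\beta-(\alpha_1+\cdots+\alpha_j). \tag{6}$$
*In particular, a linear polynomial never obstructs.*

**Proof.** Obstruction requires $k=d-j\ge1$. Put $c=\alpha_{j+1}>\beta$. The obstructing monomial has total degree at most $d$, and degree at most $k-1$ in the high coordinates. Therefore
$$\alpha_1+\cdots+\alpha_j+kc=\nu_p(c)\le(j+1)\beta+(k-1)c.$$
This is (6), which cannot hold for $j=0$. Q.E.D.

Fix $u\in U$ and $v\in\operatorname{int}K$ in general position, in the following sense. All coordinates of $u$ are nonzero. Moreover, no nonempty sum of terms of a boundary polynomial vanishes at any point $y$ with $y_i\in\{u_i,v_i\}$ for all $i$. These conditions exclude only the zeros of finitely many nonzero polynomials in $(u,v)$.

For $c\in(0,1)$, and $\varepsilon$ in the sequence of Lemma 1(c), convexity gives
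$$z(\varepsilon,c)\equiv(1-\varepsilon^c)\,\varepsilon^wu+\varepsilon^cv\in K.$$
Suppose $c$ is not a weight. Then the $i$th coordinate of this point is asymptotic to $\varepsilon^{w_i}u_i$ when $w_i<c$, and equals $\varepsilon^c(v_i+o(1))$ when $w_i>c$. By general position, for small $\varepsilon$,
$$|p(z(\varepsilon,c))|\asymp\varepsilon^{\nu_p(c)},\qquad|p(\varepsilon^wu)|\asymp\varepsilon^{\nu_p(1)}. \tag{7}$$

**Lemma 3** *At every $\beta\in[w_*,1)$, some boundary polynomial obstructs.*

**Proof.** Suppose none obstructs at $\beta$. Choose $c\in(\beta,1)$ so that $(\beta,c]$ contains no weight and no order of any boundary polynomial. Separating low and high coordinates, write
$$z(\varepsilon,c)=(\varepsilon^{w'}y'_\varepsilon,\ \varepsilon^cy''_\varepsilon),\qquad y_\varepsilon\equiv(y'_\varepsilon,y''_\varepsilon)\to(u',v'').$$
We shall move the high coordinates to zero without leaving $K$. Consider the path
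$$z_t\equiv(\varepsilon^{w'}y'_\varepsilon,\ t\,y''_\varepsilon),\qquad0<t\le\varepsilon^c .$$

Take a boundary polynomial $p$. For each of its monomials $z^I$, let $\sigma$ be the degree in the high coordinates, and let $\mu\equiv\sum_{\text{low}}I_iw_i$. On $[\beta,c]$, the function $\nu_p$ is the minimum of the affine functions $b\mapsto\mu+\sigma b$. It is itself affine there, say $\nu_p(b)=\mu_0+kb$.

Consequently every monomial satisfies $\mu+\sigma\beta\ge\mu_0+k\beta$, and at least one has $(\mu,\sigma)=(\mu_0,k)$. Since $p$ does not obstruct, every monomial also has $\sigma\ge k$. Now
$$\frac{z_t^I}{\varepsilon^{\mu_0}t^k}=y_\varepsilon^I\ \varepsilon^{\mu+\sigma\beta-\mu_0-k\beta}\,\Big(\frac t{\varepsilon^\beta}\Big)^{\sigma-k}.$$
Unless $(\mu,\sigma)=(\mu_0,k)$, this tends to zero with $\varepsilon$, uniformly for $0<t\le\varepsilon^c$. So $p(z_t)/(\varepsilon^{\mu_0}t^k)$ converges uniformly to a nonempty sum of terms of $p$, evaluated at $(u',v'')$. That limit is nonzero.

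Thus, for small $\varepsilon$, no boundary polynomial vanishes on the path. The path starts in $K$ and avoids the boundary of $K$, so it stays in $K$. Since $K$ is closed, it contains the limit point $z_0=(\varepsilon^{w'}y'_\varepsilon,0)$.

All coordinates of weight 1 vanish at $z_0$, so $Az_0=0$ and $z_0\in Z$. But the coordinates of weight $w_*$ are nonzero at $z_0$ when $\varepsilon$ is small. This contradicts Lemma 1(b). Q.E.D.

### 3.2 The distance within the affine hull

For a boundary polynomial $p$, let $j_p$ be the number of its orders that equal zero. The initial slope of $\nu_p$ is $d-j_p$. So each monomial of $p$ has degree at least $d-j_p$ in the coordinates of positive weight. By Lemma 1(b), $p$ vanishes to order at least $d-j_p$ along $V$.

**Lemma 4** *Let $C$ be one of the sets $C_i$, and let $Y\equiv C\cap V$. Let $J\ge1$ be at least $j_p$ for each boundary polynomial $p$ of $C$. Then, on bounded subsets of $V$,*
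$$\operatorname{dist}(y,Y)^J\lesssim\operatorname{dist}(y,C).$$

**Proof.** Choose $e\in\operatorname{ri}C$ at which no boundary polynomial of $C$ vanishes. On the span of $C$, define
$$\varphi(y)\equiv\min\{t\ge0:(y+te)/(1+t)\in C\}.$$
This equals $(g(y-e)-1)_+$, where $g$ is the gauge of $C-e$. So $\varphi$ is convex and Lipschitz, and its zero set is $C$. In particular $\varphi\lesssim\operatorname{dist}(\cdot,C)$.

For a boundary polynomial $p$ of degree at most $d$, the function
$$(1+t)^d\,p\big((y+te)/(1+t)\big)$$
is a polynomial on $V\times\mathbb R$ of degree at most $d$. It is nonzero because $p(e)\ne0$, and it is divisible by $t^{d-j_p}$. Dividing by the largest possible power of $t$ leaves a polynomial $q(y,t)$ of degree at most $j_p$, with $q_0\equiv q(\cdot,0)\not\equiv0$. For $y\in V\setminus Y$ we have $\varphi(y)>0$, and so
$$q(y,\varphi(y))=0\quad\text{for at least one of these polynomials }q. \tag{8}$$

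Let $y\in V$ be bounded, with $\delta\equiv\operatorname{dist}(y,Y)>0$. Since $Y\supseteq\mathcal S$, the set $Y$ contains a ball of $V$. Contract that ball toward $y$ by a small fixed multiple of $\delta$. This gives a ball $B\subset V$, of radius $\asymp\delta$, lying within $\delta/2$ of $y$. The ball $B$ misses $Y$, and $\varphi\le\varphi(y)$ on $B$ by convexity. By (8), at each point of $B$ some $q_0$ satisfies $|q_0|\lesssim\varphi(y)$.

There is a point of $B$ at which every $|q_0|$ is at least a fixed fraction of its maximum over $B$. To see this, rescale $B$ to the unit ball and normalize each maximum to one. The normalized polynomials range over a compact set, so the maximum modulus of their product is bounded away from zero.

Hence one of the $q_0$ satisfies $\max_B|q_0|\lesssim\varphi(y)$. If $y_B$ is the center of $B$, equivalence of norms on polynomials of bounded degree gives
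$$\max_B|q_0|\ \gtrsim\ \max_I\ \delta^{|I|}\,|\partial^Iq_0(y_B)|. \tag{9}$$
Some derivative of $q_0$ of order at most $J$ is a nonzero constant. Since $\delta$ is bounded, we obtain $\delta^J\lesssim\varphi(y)$. Q.E.D.

The exact constant in Theorem 2 requires a slight improvement.

**Lemma 5** *In Lemma 4, suppose $C$ has a single boundary polynomial $p$, and $j\equiv j_p\ge2$. Then either $Y$ is a half-space of $V$, or the conclusion holds with $J=j-1$.*

**Proof.** Keep the notation of the preceding proof, and assume $Y\ne V$. If the derivatives of $q_0$ of orders $0,\dots,j-1$ have no common zero, (9) gives the result.

Otherwise, move the origin of $V$ to a common zero. Then $q_0$ is a form of degree $j$. Let $W$ be the common kernel of the linear forms $\partial^Iq_0$ with $|I|=j-1$. The form $q_0$ is invariant under translations by $W$.

By (8) and continuity, $q_0$ vanishes on the boundary of $Y$ in $V$. So $Y$ is the closure of a union of components of $\{q_0\ne0\}$. It is therefore a convex cone containing $W$. Write $q(y,t)=q_0(y)+t\,q_1(y,t)$.

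Suppose first that $q_1(\cdot,0)$ vanishes on $W$. Put $R\equiv\operatorname{dist}(y,W)\ge\delta$. For $y'\in B$ we have $\operatorname{dist}(y',W)\asymp R$ and $\varphi(y')\lesssim R$. Hence
$$|q_0(y')|=\varphi(y')\,|q_1(y',\varphi(y'))|\lesssim\varphi(y)R .$$
The terms of (9) with $|I|=j-1$ give $\max_B|q_0|\gtrsim\delta^{j-1}R$. Thus $\delta^{j-1}\lesssim\varphi(y)$, as required.

Suppose instead that $q_1(\cdot,0)$ is nonzero at some point of $W$. We may take that point as the origin. By (8) and the implicit function theorem, $\varphi$ agrees on $V\setminus Y$, near the origin, with an analytic function whose leading form is $G\equiv-q_0/q_1(0,0)$. Since $\varphi$ is nonnegative and convex, letting points tend to the origin along rays gives
$$G\ge0\quad\text{and}\quad\nabla^2G\succeq0\quad\text{on the open cone }V\setminus Y.$$

If $j$ is odd, $G$ vanishes on the open set $V\setminus(Y\cup-Y)$. That set must then be empty, so $Y$ is a half-space.

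If $j$ is even, note that $V\setminus Y$ contains an open half-space. By symmetry, $G$ is nonnegative and convex on all of $V$. Its zero set is then a proper subspace containing the boundary of $Y$. Again $Y$ is a half-space. Q.E.D.

### 3.3 The error bounds

The sets $C_i\cap V$ have a common interior point in $V$, and their intersection is $\mathcal S$. So on bounded subsets of $V$,
$$\operatorname{dist}(y,\mathcal S)\lesssim\max_i\operatorname{dist}(y,C_i\cap V). \tag{10}$$

**Theorem 1** *Let $C_1,\dots,C_s\subseteq\mathbb R^n$ be closed convex sets with a common point. List boundary polynomials for each set in turn, and let the positive integers $d_1,\dots,d_m$ bound the degrees in the combined list. Let $d\ge1$ be at least as large as every $d_i$. Then (1) holds with each of the exponents*
$$\text{(a)}\quad\rho=\frac1{d_1!\cdots d_m!},\qquad\qquad\text{(b)}\quad\rho=\frac1{d^{\,n-1}}.$$

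**Proof.** Write $j_i$ for the number of zero orders of the $i$th polynomial, and put $J\equiv\max(1,j_1,\dots,j_m)$. Project $x$ onto $V$ and apply (5), Lemma 4 and (10). This gives (1) with exponent $w_*/J$.

(a) By Lemma 2, the $i$th polynomial can obstruct only in the intervals $[\alpha_l/l,\alpha_l)$ with $j_i<l\le d_i$. In the measure $d\beta/\beta$, these intervals have total length at most $\log(d_i!/j_i!)$. By Lemma 3, the intervals of all the polynomials cover $[w_*,1)$. Therefore
$$\frac1{w_*}\le\prod_{i=1}^m\frac{d_i!}{j_i!}. \tag{11}$$
Since $J\le\prod j_i!$, statement (a) follows.

(b) We may assume that the relative interiors of the $C_i$ have no common point. Then $\ker A$ misses $\operatorname{int}K$. So some nonzero linear function $\sum a_i(x^i)$ vanishes on $\ker A$ and is nonnegative on $K$.

Each summand is nonnegative on $K$, and the sum is $O(\varepsilon)$ on $K_\varepsilon$. Hence each summand is $O(\varepsilon)$ on $K_\varepsilon$. By Lemma 1(b), the coordinate vectors of weight less than 1 are annihilated by $A$ and by each summand. There are thus at most $n-1$ of them, and at most $n-1-\dim V$ weights lie in $(0,1)$.

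Let $b<b'$ be consecutive positive weights, and suppose $b'>db$. For $c\in(db,b')$, each monomial contributes $\mu+\sigma c$ to $\nu_p(c)$, where $0\le\mu\le db<c$ and $\sigma$ is its degree in the coordinates of weight above $b$. The slope of $\nu_p$ on this interval is therefore the least value of $\sigma$. So no polynomial obstructs there, contrary to Lemma 3.

It follows that $1/w_*\le d^{\,n-1-\dim V}$. If $\dim V=0$, then (5) is the desired bound. Otherwise use $J\le d$. Q.E.D.

**Theorem 2** *Let $C\subseteq\mathbb R^n$ be a closed convex set of degree at most $d$, where $d\ge1$. Let $P$ be a polyhedron meeting $C$. For every compact set $T$ there is a $\gamma>0$ such that*
$$\operatorname{dist}(x,C\cap P)\le\gamma\,\big[\max(\operatorname{dist}(x,C),\operatorname{dist}(x,P))\big]^{1/L(d)},\quad\text{for all }x\in T.$$
*For every $d$, no larger exponent is valid for all such pairs, even when $n=d$ and $P$ is a hyperplane.*

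**Proof.** Optimality is clear for $d=1$ and is Example 2 for $d\ge2$.

Let $p$ be the boundary polynomial of $C$, with orders $\alpha_1,\dots,\alpha_d$. The boundary polynomials of $P$ are linear. So, by Lemmas 2 and 3, $p$ obstructs at every $\beta\in[w_*,1)$. Let $k$ be the number of orders that are at most $w_*$. We claim that $k\ge1$ and
$$\frac{(k-1)!}{w_*}\le(k-1)!+k!+\cdots+(d-1)!\le L(d). \tag{12}$$

If $w_*=1$, then $k=d$ and the claim is clear. Suppose $w_*<1$. Obstruction at $w_*$ gives $1\le k<d$. Also $\alpha_d=1$, since $p$ could not obstruct at a level $\alpha_d<1$. Define
$$\beta_k\equiv w_*,\qquad\beta_j\equiv\alpha_j\quad(j>k),\qquad\Delta_j\equiv\sum_{l\le j}(\beta_j-\alpha_l).$$
For $k\le j<d$ we have $\beta_{j+1}-\beta_j\le\Delta_j$. This is trivial if $\beta_{j+1}=\beta_j$, and otherwise it is (6) at the level $\beta_j$. Hence
$$\Delta_{j+1}=\Delta_j+j(\beta_{j+1}-\beta_j)\le(j+1)\Delta_j .$$
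Since $\Delta_k\le kw_*$, we get $\Delta_j\le w_*\,j!/(k-1)!$. Summing the increments,
$$1=\beta_d\le w_*\Big(1+\sum_{j=k}^{d-1}\frac{j!}{(k-1)!}\Big).$$
This proves (12). In particular, by (5),
$$\operatorname{dist}(x,\operatorname{aff}(C\cap P))\lesssim r(x)^{1/L(d)}\quad\text{on }T. \tag{13}$$

Let $y$ be the projection of $x$ onto $V$, and let $Y\equiv C\cap V$. Hoffman's bound and (13) give $\operatorname{dist}(y,P\cap V)\lesssim r(x)^{1/L(d)}$. By (10), it remains to prove the same estimate for $\operatorname{dist}(y,Y)$.

If $Y$ is not a half-space of $V$, then Lemmas 4 and 5 give
$$\operatorname{dist}(y,Y)\lesssim r(x)^{w_*/J},\qquad J\equiv\max(1,j_p-1).$$
Because $j_p\le k$, we have $J\le(k-1)!$. So (12) finishes this case.

Suppose that $Y=\{y\in V:\ell(y)\le0\}$ is a half-space, with $\ell$ affine on $\mathbb R^n$. By (13), it suffices to show that $\ell(x)\lesssim r(x)^{1/L(d)}$ on $T\cap\{\ell\ge0\}$. Put $P'\equiv P\cap\{\ell\ge0\}$.

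If $C\cap P'$ is empty, then $r$ is bounded away from zero on that compact set, and the estimate holds. Otherwise $\ell$ vanishes on $C\cap P'$, and hence on its affine hull. By Hoffman's bound, $\operatorname{dist}(x,P')\lesssim\operatorname{dist}(x,P)$ whenever $\ell(x)\ge0$. The estimate now follows from (13), applied to the pair $C,P'$. Q.E.D.

**Remarks.** Hyperplanes cost nothing in Theorem 1(a), and each quadric costs a factor 2. By Example 3, the factor $d!$ per hypersurface of degree $d$ cannot be replaced by any smaller constant. The exponent in Theorem 1(b) is also optimal. Take the sets $\{x_i\ge0,\ x_i^d\le x_{i+1}\}$ for $i<n$, together with $\{x_n=0\}$, and follow the curve $x_i=\tau^{d^{i-1}}$.

## 4 Special cases

### 4.1 Convex inequalities

We say that a closed proper convex function has *degree at most* $d$ if its epigraph does. For a finite function $f$, this means that $p(x,f(x))\equiv0$ for some nonzero polynomial $p$ of degree at most $d$.

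**Corollary 1** *Let $f_1,\dots,f_m$ be closed proper convex functions on $\mathbb R^n$ of degrees at most $d_1,\dots,d_m$. Let $P$ be a polyhedron, and suppose that $\mathcal S\equiv\{x\in P:f_i(x)\le0\ \forall i\}$ is nonempty. Put*
$$R(x)\equiv\max\big(\operatorname{dist}(x,P),f_1(x)_+,\dots,f_m(x)_+\big).$$
*Let $\rho=1/(d_1!\cdots d_m!)$, or let $\rho=1/L(d_1)$ if $m=1$. Then $\operatorname{dist}(x,\mathcal S)\lesssim R(x)^\rho$ on every compact set. If $\mathcal S$ is bounded, then $\operatorname{dist}(x,\mathcal S)\lesssim R(x)+R(x)^\rho$ on all of $\mathbb R^n$.*

**Proof.** Apply Theorem 1 or Theorem 2 to the epigraphs and the polyhedron $P\times\{0\}$. The distance from $(x,0)$ to the epigraph of $f_i$ is at most $f_i(x)_+$, which gives the first assertion.

If $\mathcal S$ is bounded, it follows that $R\ge c>0$ at all points at distance 1 from $\mathcal S$. Convexity of $R$ then gives $R(x)\ge c\operatorname{dist}(x,\mathcal S)$ at all points farther away. Q.E.D.

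For $m=1$ the exponent is optimal, by Example 2.

Now let $f$ have degree at most $d$ and attain its minimum. Convexity gives
$$f(x)-\min f\le\operatorname{dist}(0,\partial f(x))\,\operatorname{dist}(x,\operatorname{argmin}f).$$
So, on bounded subsets of $\operatorname{dom}\partial f$,
$$(f(x)-\min f)^{1-1/L(d)}\lesssim\operatorname{dist}(0,\partial f(x)).$$
This is a Kurdyka–Łojasiewicz inequality with an exponent independent of the dimension. See [5] for the consequences of such inequalities for first-order methods.

### 4.2 The positive semidefinite cone

From now on, $n$ denotes the order of the matrices. Let $\mathcal M^n$ be the space of symmetric matrices and $\mathcal M^n_+$ the positive semidefinite cone. For the determinant, Lemma 2 can be improved.

Suppose one of the sets has the form $\{x:X(x)\succeq0\}$, where $X$ is an affine map onto $\mathcal M^n$. Use $\det X$ as its boundary polynomial, with orders $\alpha_1,\dots,\alpha_n$. Regard $X$ as a map on $E$. Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $X_\varepsilon\equiv X(\varepsilon^wu)$.

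**Lemma 6** *Along a subsequence, $\max(\lambda_l,\varepsilon)=\varepsilon^{\alpha_l+o(1)}$ for every $l$. If $\det X$ obstructs at $\beta$, then*
$$\tfrac12(\alpha_1+\alpha_l)\le\beta<\alpha_l\quad\text{for some }l\ge2.$$

**Proof.** Pass to a subsequence along which $\log\lambda_l/\log\varepsilon$ tends to some $\theta_l\in[0,\infty]$ for each $l$. Since $X(v)\succ0$,
$$\det X(z(\varepsilon,c))\asymp\prod_l(\lambda_l+\varepsilon^c).$$
By (7), $\sum_l\min(\theta_l,c)=\sum_l\min(\alpha_l,c)$ for all but finitely many $c\in(0,1)$. So $\min(\theta_l,1)=\alpha_l$, which is the first assertion.

Suppose $\det X$ obstructs at $\beta$, and exactly $j$ orders are at most $\beta$. By Lemma 2, $1\le j<n$. Assume, for a contradiction, that $\beta<(\alpha_1+\alpha_{j+1})/2$.

Write $X(z)=B_0+\sum z_iB_i$, and put $w_0=0$. The matrix $X(\varepsilon^w\tilde u)$ is positive semidefinite for all $\tilde u$ in a fixed neighborhood of $u$. So there is a constant $\kappa$ with
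$$-\kappa X_\varepsilon\preceq\varepsilon^{w_i}B_i\preceq\kappa X_\varepsilon\quad\text{for all }i\ge1.$$
By subtraction the same holds for $i=0$, after enlarging $\kappa$.

Let $\Pi_\varepsilon$ be the orthogonal projector onto the span of eigenvectors belonging to $\lambda_{j+1},\dots,\lambda_n$. The last inequalities imply
$$\|B_i\Pi_\varepsilon\|\le\kappa\,\varepsilon^{-w_i}\sqrt{\lambda_1\lambda_{j+1}}.$$
The right side tends to zero whenever $w_i\le\beta$. A limit point $\Pi$ of the projectors has rank $n-j$, and it satisfies $B_i\Pi=0$ for $i=0$ and for all low $i$.

In a basis adapted to $\Pi$, there are thus $n-j$ columns of $X(z)$ that are linear in the high coordinates alone. Every monomial of $\det X$ then has degree at least $n-j$ in those coordinates. This contradicts obstruction. Q.E.D.

**Proposition 1** *Let $g_1,\dots,g_m$ be polynomials on $\mathcal M^n$ of degrees $d_1,\dots,d_m$, not necessarily convex. Suppose that the set $\mathcal C\equiv\{X:g_i(X)\le0\ \forall i\}$ is convex and meets $\mathcal M^n_+$. Then, on every compact set,*
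$$\operatorname{dist}(X,\mathcal C\cap\mathcal M^n_+)\lesssim\big[\max(\operatorname{dist}(X,\mathcal C),(\lambda_{\min}(X))_-)\big]^\rho,\qquad\rho=\frac1{2^{n-1}d_1!\cdots d_m!}.$$

**Proof.** The $g_i$ that do not vanish identically on the affine hull of $\mathcal C$ are boundary polynomials of $\mathcal C$.

Let $j\equiv\max(1,j_{\det})$. By Lemma 6, the determinant obstructs only in the intervals $[\alpha_l/2,\alpha_l)$ with $l>j$. Its factor in (11) can therefore be replaced by $2^{n-j}$. Its contribution to $J$ is at most a factor $j\le2^{j-1}$.

The proof of Theorem 1(a) now gives the stated exponent. Finally, $\operatorname{dist}(X,\mathcal M^n_+)\le\sqrt n\,(\lambda_{\min}(X))_-$. Q.E.D.

This makes the exponent in [10, Proposition 6] explicit when the $g_i$ are polynomials and $\mathcal C$ is convex. For linear $g_i$ it reduces to Sturm's worst-case exponent [17].

### 4.3 Monotone semidefinite complementarity problems

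Let $F:\mathcal M^n\to\mathcal M^n$ be affine and monotone, so that $\operatorname{tr}(XF(X))$ is a convex function of $X$. Let $\mathcal S$ be the solution set of
$$X\succeq0,\qquad F(X)\succeq0,\qquad\operatorname{tr}(XF(X))=0.$$
As in [10, Corollary 3], we use the residual
$$R(X)\equiv\max\big((\lambda_{\min}(X))_-,\ (\lambda_{\min}(F(X)))_-,\ |\operatorname{tr}(XF(X))|\big).$$

**Proposition 2** *If $F$ is affine and monotone and $\mathcal S\ne\emptyset$, then $\operatorname{dist}(X,\mathcal S)\lesssim R(X)^{2^{-n}}$ on every compact set. For each $n$, no larger exponent is valid for all such $F$.*

**Proof.** In the variables $(X,Y,t)$, consider the four convex sets
$$\{X\succeq0\},\quad\{Y\succeq0\},\quad\{\operatorname{tr}(XF(X))\le t\},\quad\{Y=F(X),\ t=0\}.$$
They intersect in $\{(X,F(X),0):X\in\mathcal S\}$. The distance from $(X,F(X),0)$ to each of them is $O(R(X))$. Their boundary polynomials are $\det X$, $\det Y$ and $p\equiv t-\operatorname{tr}(XF(X))$. We show that $w_*\ge2^{-n}$.

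On $K_\varepsilon$, the four components agree up to $O(\varepsilon)$. Take $X$ from the first component and $Y$ from the second, and evaluate $p$ at the third. Then $\operatorname{tr}(XY)+p=O(\varepsilon)$. Both terms are nonnegative, so each is $O(\varepsilon)$.

By (7), the two orders of $p$ have sum at least 1. So, by (6), $p$ does not obstruct below $1/2$.

Let $\alpha_l$ and $\alpha'_l$ be the orders of $\det X$ and $\det Y$. The inequality $\operatorname{tr}(XY)\ge\sum_l\lambda_l(X)\lambda_{n+1-l}(Y)$ and Lemma 6 give
$$\alpha_l+\alpha'_{n+1-l}\ge1\quad\text{for every }l.$$
Hence at most $n$ of these $2n$ orders are less than $1/2$. We apply Lemmas 3 and 6 in two cases.

If $\alpha_1\ge1/2$ or $\alpha'_1\ge1/2$, one of the determinants does not obstruct below $1/2$. Then $[w_*,1/2)$ is covered by at most $n-1$ intervals of the form $[\alpha/2,\alpha)$. So $w_*\ge2^{-n}$.

If both $\alpha_1$ and $\alpha'_1$ are less than $1/2$, then at most $n-2$ orders with index $l\ge2$ are less than $1/2$. Only these can produce obstructions below $1/4$. So $[w_*,1/4)$ is covered by at most $n-2$ such intervals, and again $w_*\ge2^{-n}$.

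By (5), the projection $X'$ of $X$ onto $\operatorname{aff}\mathcal S$ is within $O(R(X)^{2^{-n}})$ of $X$. Thus $X'\succeq-\eta I$ and $F(X')\succeq-\eta I$ for some $\eta\ge0$ with $\eta\lesssim R(X)^{2^{-n}}$.

Fix $\bar X\in\operatorname{ri}\mathcal S$. The polynomial $\operatorname{tr}(XF(X))$ vanishes on $\operatorname{aff}\mathcal S$. Moreover, $\ker\bar X\subseteq\ker X'$ and $\ker F(\bar X)\subseteq\ker F(X')$. So, for a large constant $\kappa$, the matrix $(X'+\kappa\eta\bar X)/(1+\kappa\eta)$ lies in $\mathcal S$. It is within $O(\eta)$ of $X'$, which proves the bound.

For optimality when $n=1$, take $F(X)=X$. For $n\ge2$ we adapt Sturm's example [17]. Let $F$ be the gradient of the convex quadratic
$$\tfrac12\Big[(X_{11}-1)^2+X_{22}^2+\sum_{i=2}^{n-1}(X_{i+1,i+1}-X_{1i})^2\Big].$$
The solutions are the minimizers of this function over $\mathcal M^n_+$, and the only one is $\operatorname{diag}(1,0,\dots,0)$.

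Let $X=aa^T$, where $a_1=1$ and $a_i=\tau^{2^{n-i}}$ for $i\ge2$. Then $F(X)=\operatorname{diag}(0,X_{22},0,\dots,0)\succeq0$. Hence $R(X)=X_{22}^2=\tau^{2^n}$, whereas $\operatorname{dist}(X,\mathcal S)\ge\tau$. Q.E.D.

## 5 Conclusions and Open Questions

For feasible convex semialgebraic systems, the Hölder exponent on compact sets is controlled by the degrees of the boundaries alone. For one set of degree $d$ and a polyhedron, its worst value is exactly $1/L(d)$.

Several questions remain. The extremal function in Example 2 is extended-valued for $d\ge3$, and we do not know whether finite convex functions admit a better exponent. For several hypersurfaces, Theorem 1(a) is asymptotically optimal in the sense of Example 3, but we have not determined the exact exponent for each list of degrees. Finally, Propositions 1 and 2 do not cover all the systems considered by Lewis and Pang. They leave out nonconvex sets $\mathcal C$, nonpolynomial constraints, and complementarity problems whose map is not both affine and monotone.

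## References

[1] S. Basu and A. Mohammad-Nezhad, "Improved effective Łojasiewicz inequality and applications", *Forum of Mathematics, Sigma* 12 (2024).

[2] H.H. Bauschke, J.M. Borwein and W. Li, "Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization", *Mathematical Programming* 86 (1999) 135–160.

[3] E.F. Beckenbach and R. Bellman, *Inequalities*, Springer, Berlin (1961).

[4] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin (1998).

[5] J. Bolte, T.P. Nguyen, J. Peypouquet and B.W. Suter, "From error bounds to the complexity of first-order descent methods for convex functions", *Mathematical Programming* 165 (2017) 471–507.

[6] J.M. Borwein, G. Li and L. Yao, "Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets", *SIAM Journal on Optimization* 24 (2014) 498–527.

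[7] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials", *Annales Polonici Mathematici* 87 (2005) 51–61.

[8] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[9] J. Kollár, "An effective Łojasiewicz inequality for real polynomials", *Periodica Mathematica Hungarica* 38 (1999) 213–221.

[10] A.S. Lewis and J.S. Pang, "Error bounds for convex inequality systems", in *Generalized Convexity, Generalized Monotonicity: Recent Results*, Kluwer, Dordrecht (1998) 75–110. Numbering follows the manuscript of July 1996.

[11] G. Li, "Global error bounds for piecewise convex polynomials", *Mathematical Programming* 137 (2013) 37–64.

[12] G. Li, B.S. Mordukhovich and T.S. Pham, "New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors", *Mathematical Programming* 153 (2015) 333–362.

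[13] S.B. Lindstrom, B.F. Lourenço and T.K. Pong, "Error bounds, facial residual functions and applications to the exponential cone", *Mathematical Programming* 200 (2023) 229–278.

[14] B.F. Lourenço, "Amenable cones: error bounds without constraint qualifications", *Mathematical Programming* 186 (2021) 1–48.

[15] Z.Q. Luo and J.S. Pang, "Error bounds for analytic systems and their applications", *Mathematical Programming* 67 (1994) 1–28.

[16] H. Schulz, "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms", *Indiana University Mathematics Journal* 40 (1991) 1267–1275.

[17] J.F. Sturm, "Error bounds for linear matrix inequalities", *SIAM Journal on Optimization* 10 (2000) 1228–1248.

[18] T. Wang and J.S. Pang, "Global error bounds for convex quadratic inequality systems", *Optimization* 31 (1994) 1–12.

[19] M. Yi, G. Li and T.K. Pong, "Error bound for convex inequality systems via error-bound residual functions", arXiv:2612.36997 (2026).
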